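# FAIRLY EXPLAINING MONOTONIC MODELS: DEMAND MONOTONICITY AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The monotonic Shapley value (MShap) explains models whose $m$ features are ranked by severity. It is the only rule that satisfies five natural axioms and reads the model at $m$ prescribed points. However, it guarantees demand monotonicity only for the least severe feature. We strengthen both the existence and the uniqueness parts of this characterization. First, we construct a new linear value that satisfies the same five axioms and is demand monotonic for two features, hence for all features when $m=2$. Second, we prove that no method satisfying the five axioms is demand monotonic for four features. Among methods that are invariant under merging interchangeable features, the exact maximum is two. Third, four of the axioms already determine MShap among all procedures that make at most $m$ adaptively chosen evaluations. This result extends to a complete classification for every partial order of severity.

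## 1 INTRODUCTION

Machine learning (ML) models support decisions in lending and criminal justice, where a prediction usually has to come with reasons. Attribution methods supply them by dividing the prediction among the features. The Shapley value (Shapley, 1953; Lundberg & Lee, 2017) and Integrated Gradients (Sundararajan et al., 2017) are popular because they rest on axioms.

Models in these fields also carry domain knowledge. An additional offense should raise a risk score, and a felony should raise it at least as much as a misdemeanor. The second requirement is called strong pairwise monotonicity (Gupta et al., 2020; Chen & Ye, 2023).

For a chain of $m$ such features, the paper *Fairly Explaining Monotonic Models: A New Shapley Value* (Anonymous) introduces MShap. Its main result, Theorem 4.7, characterizes MShap by five axioms among rules computed from $m$ specified model values. That paper also aims at demand individual monotonicity (DIM), which says that increasing a feature never lowers its own attribution. It obtains DIM for the least severe feature alone.

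This leads to our question: **How much demand monotonicity is compatible with the five axioms, and when do these axioms force MShap?** We prove the following, for both count features and real-valued features.

1. A new value, the demand monotonic Shapley value (DShap), satisfies the five axioms and preserves DIM for the two least severe features (Theorem 3.3). For $m=2$ it preserves DIM in full.
2. No method satisfying the five axioms preserves DIM for four features. Under merging invariance, which MShap and DShap both satisfy, DShap attains the largest possible number (Theorem 3.6).
3. MShap remains unique when one axiom is dropped and the $m$ evaluation points may be chosen freely and adaptively. Uniqueness fails with $m+1$ evaluations. For an arbitrary partial order, we determine all methods that use $m$ evaluations (Theorem 4.1).

One case stays open: we do not know whether three features can have DIM when merging invariance is not required.

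**Related Work.** Chen (2023) proposed the average monotonicity axioms and showed that the baseline Shapley value and Integrated Gradients each fail one of the monotonicity axioms. Later work treats demand monotonicity for groups of features (Chen et al., 2024) and a different pairwise axiom that the baseline Shapley value does satisfy (Chen & Guo, 2026). Lundstrom & Razaviyayn (2023) characterize Integrated Gradients on general models.

The closest impossibility result is due to Friedman & Moulin (1999). For additive cost sharing methods with the dummy axiom, they show that demand monotonicity conflicts with average cost pricing for homogeneous goods. Their axioms are imposed on monotone cost functions with no severity ranking. Ours are imposed only on strong monotonic games, and on this smaller class the conflict disappears for two features. The last step of our impossibility proof is in the spirit of their result.

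We also use the path representation of discrete cost sharing methods (Wang, 1999; Moulin & Vohra, 2003), and we prove the version we need. Merging invariance adapts an axiom of Sprumont (2005). Marginal contributions along linear extensions are familiar from games with precedence constraints (Faigle & Kern, 1992; Lee et al., 2026).

## 2 PRELIMINARIES

### 2.1 ATTRIBUTION FOR STRONG MONOTONIC GAMES

Let $\mathbb D$ be $\mathbb Z_{\ge0}$ (count features) or $\mathbb R_{\ge0}$ (real features). The baseline is $\mathbf 0$. We write $\mathbf e_1,\dots,\mathbf e_m$ for the unit vectors and set $\mathbf e_{m+1}=\mathbf 0$.

**Definition 2.1 (Strong Monotonic Game).** A strong monotonic game, or simply a game, is a function $f:\mathbb D^m\to\mathbb R$ with $f(\mathbf 0)=0$ and

$$f(\mathbf y)\le f(\mathbf y+c\mathbf e_m)\le\dots\le f(\mathbf y+c\mathbf e_1)\qquad\text{for all }\mathbf y\in\mathbb D^m,\ c\in\mathbb D. \tag{1}$$

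Thus feature 1 is the most severe. No continuity is assumed. A *method* assigns a vector $\mathbf A(\mathbf x,f)\in\mathbb R^m$ to every $m$, every explicand $\mathbf x\in\mathbb D^m$ and every game $f$. Throughout, $s_j=x_1+\dots+x_j$.

### 2.2 AXIOMS

Features $i$ and $j$ are *interchangeable* in $f$ if $f(\mathbf y+c\mathbf e_i)=f(\mathbf y+c\mathbf e_j)$ for all $\mathbf y$ and $c$. We call the following **the five axioms**.

- **Completeness:** $\sum_iA_i(\mathbf x,f)=f(\mathbf x)$.
- **Linearity:** $\mathbf A(\mathbf x,af+bg)=a\mathbf A(\mathbf x,f)+b\mathbf A(\mathbf x,g)$ for games $f,g$ and $a,b\ge0$. The method then extends linearly to differences of games.
- **Dummy(b):** If $f$ does not depend on feature $i$, then $A_i=0$. If $x_i=0$, then $A_i=0$ and the other attributions are those of the $(m-1)$-feature game obtained by fixing $y_i=0$.
- **Symmetry(b):** If $i,j$ are interchangeable and $x_i,x_j>0$, then $A_i/x_i=A_j/x_j$.
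- **Average Strong Pairwise Monotonicity (ASPM):** If $i<j$ and $x_i,x_j>0$, then $A_i/x_i\ge A_j/x_j$.

We consider three further properties.

- **Average Individual Monotonicity (AIM):** $A_i\ge0$ for all $i$.
- **DIM for feature $i$:** $A_i(\mathbf x+c\mathbf e_i,f)\ge A_i(\mathbf x,f)$ for all $\mathbf x$, $f$ and $c\in\mathbb D$.
- **Merging Invariance:** Suppose $k$ and $k+1$ are interchangeable and are replaced by one feature of value $x_k+x_{k+1}$. Then the merged feature receives $A_k+A_{k+1}$, and the other attributions do not change.

### 2.3 MONOTONIC SHAPLEY VALUE

Given numbers $B_1,\dots,B_m$, define

$$A_i=x_i\sum_{j=i}^m\frac{B_j}{s_j},\qquad\text{with }A_i=0\text{ if }x_i=0. \tag{2}$$

That is, $B_j$ is shared equally among the units of features $1,\dots,j$. MShap takes $B_j=w_j-w_{j+1}$, where

$$w_j=f(0,\dots,0,s_j,x_{j+1},\dots,x_m),\qquad w_{m+1}=0.$$

It is merging invariant, because merging $k$ and $k+1$ only removes the repeated value $w_k=w_{k+1}$.

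Theorem 4.7 of Anonymous states that MShap is the only method that satisfies the five axioms and depends on $f$ only through $w_1,\dots,w_m$. Lemma 4.6 there gives DIM for feature $m$.

## 3 DEMAND MONOTONICITY IN STRONG MONOTONIC GAMES

### 3.1 MOTIVATION

**Example 3.1.** Let $y_1$ count felonies and $y_2$ misdemeanors. Let $f(\mathbf y)=1$ if $2y_1+y_2\ge10$, and $f(\mathbf y)=0$ otherwise. MShap gives $(1,0)$ at $\mathbf x=(1,8)$ and $(0.2,0.8)$ at $\mathbf x=(2,8)$. A second felony therefore cuts the attribution of felonies by 80%.

The cause is that MShap first enters all units at the lowest severity and only then upgrades them. An additional felony changes the point at which every upgrade is valued. We instead enter the units one at a time, the most severe first, and upgrade each unit immediately.

### 3.2 DEMAND MONOTONIC SHAPLEY VALUE

For $0\le u\le s_m$, let $\gamma(u)$ be the point whose $j$th cumulative sum is $\min(u,s_j)$ for every $j$. This curve raises feature 1 to $x_1$, then feature 2 to $x_2$, and so on.

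Let $\Gamma\subset\mathbb D$ have finitely many points in each bounded interval. List the points of $\Gamma\cup\{0,s_1,\dots,s_m\}$ in $[0,s_m]$ as $0=u_0<\dots<u_n=s_m$, and put $h_r=u_r-u_{r-1}$. Define

$$B_j^\Gamma=\sum_{r\ge1:\ u_r\le s_j}\Big[f\big(\gamma(u_{r-1})+h_r\mathbf e_j\big)-f\big(\gamma(u_{r-1})+h_r\mathbf e_{j+1}\big)\Big]. \tag{3}$$

These numbers are nonnegative and sum to $f(\mathbf x)$, as shown in Appendix A.1.

**Definition 3.2 (Demand Monotonic Shap (DShap)).** DShap is given by (2) with the following $B_j$.

- For count features, $B_j=B_j^\Gamma$ with $\Gamma=\mathbb Z_{\ge0}$.
- For real features, $B_j$ is the limit of $B_j^\Gamma$ along a fixed ultrafilter on the finite subsets of $\mathbb R_{\ge0}$. The ultrafilter is chosen to contain $\{\Gamma:\Gamma\supseteq\Gamma_0\}$ for each finite $\Gamma_0$.

The ultrafilter serves only to cover irregular games. If $f$ is continuously differentiable, the sums converge under refinement to

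$$B_j=\int_0^{s_j}(\partial_jf-\partial_{j+1}f)(\gamma(u))\,du,\qquad\partial_{m+1}f:=0.$$

**Theorem 3.3.** *DShap satisfies the five axioms, AIM and merging invariance. For every $m\ge2$, it preserves DIM for features $m-1$ and $m$.*

**Example 3.4.** For two count features,

$$B_1=\sum_{r=0}^{x_1-1}\big[f(r+1,0)-f(r,1)\big],\qquad A_2=\frac{x_2}{x_1+x_2}\big(f(\mathbf x)-B_1\big),\qquad A_1=f(\mathbf x)-A_2.$$

This rule preserves DIM for both features. In Example 3.1, the attribution of felonies rises from $1/9$ to $1/5$. Two of the three applications in Anonymous, recidivism and fraud detection, have $m=2$.

The second protected feature can also be the most severe one.

**Proposition 3.5.** *There is a method that satisfies the five axioms and AIM and preserves DIM for features $1$ and $m$.*

Both proofs are in Appendix A.1.

### 3.3 FAILURE OF DEMAND MONOTONICITY FOR MORE FEATURES

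The next theorem places no restriction on how a method accesses the model.

**Theorem 3.6.** *Let a method satisfy the five axioms, and fix $m$.*

*(a) The method preserves DIM for at most three of the $m$ features.*

*(b) If it is also merging invariant, it preserves DIM for at most two.*

The proof is in Appendix A.2. It represents the method by a random path. When $x_1\gg x_2\gg x_3,x_4$, DIM for the first two features forces certain gaps along the path to be almost uniformly distributed. These distributions are incompatible with DIM for the last feature.

Theorems 3.3 and 3.6 together give a sharp threshold.

**Corollary 3.7.** *A merging invariant method satisfying the five axioms can preserve DIM for all $m$ features if and only if $m\le2$.*

## 4 UNIQUENESS AND GENERAL SEVERITY ORDERS

DShap shows that the five axioms alone do not determine MShap. We now show that a bound on the number of evaluations is enough, and we allow the features to be only partially ordered.

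Let $\prec$ be a partial order on $\{1,\dots,m\}$, where $j\prec i$ means that $i$ is more severe than $j$. Add a least element $0$, with $\mathbf e_0=\mathbf 0$. A game is now a function with $f(\mathbf 0)=0$ and

$$f(\mathbf y+c\mathbf e_j)\le f(\mathbf y+c\mathbf e_i)\qquad\text{whenever }j\prec i.$$

Symmetry(b) and ASPM refer to comparable features. We fix an explicand with all $x_i>0$, so only the first clause of dummy(b) applies.

A method *uses $q$ evaluations* if it is computed by a deterministic procedure that requests at most $q$ values of $f$. Each requested point may depend on $\mathbf x$ and on earlier answers.

We say that $i$ *covers* $j$ if $j\prec i$ and no element lies strictly between them. The order is a *forest* if each feature $i$ covers exactly one element $\pi(i)$, possibly $0$. For a forest, put $X_i=\sum_{k\succeq i}x_k$.

A *linear extension* is a listing $k_1,\dots,k_m$ of the features in which $j$ precedes $i$ whenever $j\prec i$. For a forest, each linear extension defines a method by

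$$\mathbf y^r=\sum_{q\le r}X_{k_q}\big(\mathbf e_{k_q}-\mathbf e_{\pi(k_q)}\big),\qquad A_i=x_i\sum_{r:\ k_r\preceq i}\frac{f(\mathbf y^r)-f(\mathbf y^{r-1})}{X_{k_r}}. \tag{4}$$

**Theorem 4.1.** *Consider the methods at $\mathbf x$ that use $m$ evaluations and satisfy completeness, linearity, dummy(b) and symmetry(b).*

*(a) If the order is not a forest, there is no such method.*

*(b) If it is a forest, these methods are exactly those in (4), one for each linear extension. All of them preserve AIM and ASPM.*

*Consequently, there is exactly one such method if and only if the order is a chain, and that method is MShap.*

The proof is in Appendix A.3. The theorem contains Theorem 4.7 of Anonymous: a rule computed from $w_1,\dots,w_m$ uses $m$ evaluations, and dummy(b) reduces every explicand to a positive one.

**Example 4.2 (The bound $m$ is sharp).** Take a chain with $m\ge2$. For $j<m$, let $B_j$ be the MShap increment at $(x_1,\dots,x_{m-1},0)$. Put $B_m=f(\mathbf x)-\sum_{j<m}B_j$ and apply (2) at $\mathbf x$. By Lemma A.1, this rule satisfies the five axioms at $\mathbf x$. It uses $m+1$ evaluations. It differs from MShap because it depends on $f(s_{m-1}\mathbf e_m)$.

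## 5 A TWO-STEP GENERALIZED VALUE

Suppose the model has a chain $P$ of features together with other, unrestricted features. The two-step construction of Anonymous treats $P$ as one player of a Shapley game with player set $N$. For $S\subseteq N\setminus\{P\}$, it assumes that

$$g_S(\mathbf y)=f(\mathbf y,\mathbf x_S,\mathbf 0)-f(\mathbf 0,\mathbf x_S,\mathbf 0)$$

is a strong monotonic game. Using DShap in the second step gives

$$\Phi_{P,i}=\sum_{S\subseteq N\setminus\{P\}}\frac{|S|!\,(|N|-|S|-1)!}{|N|!}\,\mathrm{DShap}_i(\mathbf x_P,g_S).$$

The five axioms hold in every subgame. The weights are nonnegative, and neither they nor the functions $g_S$ depend on $\mathbf x_P$. Hence $\Phi_P$ preserves ASPM, and it preserves DIM for the two least severe features of $P$.

## 6 CONCLUSION AND DISCUSSION

For a chain of features, MShap is the only rule that meets the axioms with $m$ evaluations. With more evaluations, the same axioms allow demand monotonicity for a second feature. They never allow it for four features, and under merging invariance they never allow it for three.

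We have not settled whether three is attainable without merging invariance. We also do not claim that DShap is the only method with the properties in Theorem 3.3.

## REFERENCES

- Anonymous. Fairly explaining monotonic models: A new Shapley value. Manuscript under double-blind review.
- Dangxing Chen. Can I trust the explanations? Investigating explainable machine learning methods for monotonic models. arXiv:2309.13246, 2023.
- Dangxing Chen, Jingfeng Chen, and Weicheng Ye. Why groups matter: Necessity of group structures in attributions. arXiv:2408.05701, 2024.
- Dangxing Chen and Pengzhan Guo. Shapley in context: Explaining financial language with domain expertise. arXiv:2607.00856, 2026.
- Dangxing Chen and Weicheng Ye. How to address monotonicity for model risk management? In *International Conference on Machine Learning*, pp. 5282–5295, 2023.
- Ulrich Faigle and Walter Kern. The Shapley value for cooperative games under precedence constraints. *International Journal of Game Theory*, 21:249–266, 1992.
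- Eric Friedman and Hervé Moulin. Three methods to share joint costs or surplus. *Journal of Economic Theory*, 87(2):275–312, 1999.
- Maya Gupta, Erez Louidor, Oleksandr Mangylov, Nobu Morioka, Taman Narayan, and Sen Zhao. Multidimensional shape constraints. In *International Conference on Machine Learning*, pp. 3918–3928, 2020.
- Kiljae Lee, Ziqi Liu, Weijing Tang, and Yuan Zhang. Priority-aware Shapley value. arXiv:2602.09326, 2026.
- Scott M. Lundberg and Su-In Lee. A unified approach to interpreting model predictions. *Advances in Neural Information Processing Systems*, 30, 2017.
- Daniel Lundstrom and Meisam Razaviyayn. Four axiomatic characterizations of the Integrated Gradients attribution method. arXiv:2306.13753, 2023.
- Hervé Moulin and Rakesh Vohra. Characterization of additive cost sharing methods. *Economics Letters*, 80, 2003.
- Lloyd S. Shapley. A value for n-person games. In *Contributions to the Theory of Games II*, 1953.
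- Yves Sprumont. On the discrete version of the Aumann–Shapley cost-sharing method. *Econometrica*, 73(5):1693–1712, 2005.
- Mukund Sundararajan, Ankur Taly, and Qiqi Yan. Axiomatic attribution for deep networks. In *International Conference on Machine Learning*, pp. 3319–3328, 2017.
- YunTong Wang. The additivity and dummy axioms in the discrete cost sharing model. *Economics Letters*, 64, 1999.

## A APPENDIX

### A.1 PROOFS OF PRESERVATION

Call $f(\mathbf y+c\mathbf e_j)-f(\mathbf y+c\mathbf e_{j+1})$ a *$j$-increment*.

**Lemma A.1.** *Suppose each $B_j$ is a finite sum of $j$-increments at points that do not depend on $f$. Suppose also that $\sum_jB_j=f(\mathbf x)$ and that $B_j=0$ when $s_j=0$. Then (2) satisfies completeness, linearity, AIM, ASPM, symmetry(b) and the first clause of dummy(b).*

*Proof.* Linearity is clear, and summing (2) over $i$ gives completeness. By (1), $B_j\ge0$, which gives AIM. For $i<k$ with $x_i,x_k>0$,

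$$\frac{A_i}{x_i}-\frac{A_k}{x_k}=\sum_{j=i}^{k-1}\frac{B_j}{s_j}\ge0,$$

which is ASPM.

If $i$ and $k$ are interchangeable, all inequalities of (1) between them are equalities. Then $B_i=\dots=B_{k-1}=0$, and symmetry(b) follows. If $f$ ignores feature $i$, the same argument gives $B_i=\dots=B_m=0$, so $A_i=0$. $\square$

**Lemma A.2.** *Let $\mathbf x^*=\mathbf x+c\mathbf e_k$ with $c\ge0$. Let $B_j$ and $B_j^*$ be nonnegative, with sums $f(\mathbf x)$ and $f(\mathbf x^*)$. Suppose $B_j^*=B_j$ for $j<k$ and $B_j^*\ge B_j$ for $k\le j<m$. Then (2) gives $A_k^*\ge A_k$.*

*Proof.* We may assume $x_k>0$. For $j\ge k$, put $a_j=x_k/s_j$. Then $a_j\ge a_m$ and $(x_k+c)/(s_j+c)\ge a_j$. Therefore

$$A_k^*-A_k\ge\sum_{j\ge k}a_j(B_j^*-B_j)=a_m\big(f(\mathbf x^*)-f(\mathbf x)\big)+\sum_{j=k}^{m-1}(a_j-a_m)(B_j^*-B_j)\ge0.\qquad\square$$

*Proof of Theorem 3.3.* First fix $\Gamma$ and write $B_j=B_j^\Gamma$. Suppose $\gamma$ raises feature $\ell$ on $[u_{r-1},u_r]$. This interval contributes to $B_j$ exactly when $j\ge\ell$, and its contributions telescope to $f(\gamma(u_r))-f(\gamma(u_{r-1}))$. Thus $\sum_jB_j=f(\mathbf x)$, and Lemma A.1 applies.

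*Zero features.* Suppose $x_k=0$. If $k=1$, then $B_1=0$ and the other $B_j$ are those of the reduced game. If $k>1$, then $s_{k-1}=s_k$, and $B_{k-1}+B_k$ telescopes to the term of feature $k-1$ in the reduced game. The remaining terms are unchanged. In both cases (2) gives the second clause of dummy(b).

*Merging.* Suppose $k$ and $k+1$ are interchangeable and $s_k\in\Gamma$. The original and merged problems then have the same points $u_r$. We have $B_k=0$, and the other $B_j$ are the terms of the merged game. Formula (2) gives merging invariance.

*DIM.* Increasing $x_m$ leaves $B_1,\dots,B_{m-1}$ unchanged. Increasing $x_{m-1}$ leaves $B_1,\dots,B_{m-2}$ unchanged. If the original $s_{m-1}$ belongs to $\Gamma$, that increase only appends nonnegative terms to $B_{m-1}$. Lemma A.2 applies in both cases.

For count features, the conditions on $\Gamma$ always hold. For real features, $0\le B_j^\Gamma\le f(\mathbf x)$, so the ultrafilter limit exists. Each instance of an axiom is a linear equality or weak inequality between finitely many attributions. It holds for all $\Gamma$ containing a suitable finite set, so it holds in the limit. $\square$

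*Proof of Proposition 3.5.* First delete all zero features and give them attribution zero. This ensures the second clause of dummy(b). A positive first or last feature remains first or last after deletion. The case of one remaining feature is trivial, so assume that $m\ge2$ and all features are positive.

Let $\gamma$ raise the features at unit speed in the order $2,\dots,m-1,1,m$. Cut it at the points of $\Gamma$ and at each change of feature. Define $B_j$ by the summands of (3), taken over the pieces that raise a feature $\ell\le j$. The same telescoping shows that Lemma A.1 applies.

Increasing $x_m$ changes no $B_j$ with $j<m$. If $s_{m-1}\in\Gamma$, increasing $x_1$ only appends nonnegative terms to these $B_j$. Lemma A.2 gives DIM in both cases, and AIM covers an increase from zero. Finally, choose $\Gamma$ or pass to the limit as in Definition 3.2. $\square$

### A.2 PROOFS OF FAILURE

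We use cumulative coordinates $t_j=y_1+\dots+y_j$ and write $F(\mathbf t)=f(\mathbf y)$. Games are exactly the coordinatewise nondecreasing functions on

$$\mathcal C=\{\mathbf t\in\mathbb D^m:t_1\le\dots\le t_m\}$$

that vanish at $\mathbf 0$. Indeed, a $j$-increment raises only $t_j$. Moreover, if $\mathbf t\le\mathbf t'$, we can move from $\mathbf t$ to $\mathbf t'$ within $\mathcal C$ by raising the coordinates from last to first.

Until the proof of Theorem 3.6, features are counts and explicands are positive. A *$j$-step* raises $t_j$ by one within $\mathcal C$.

**Lemma A.3 (Path representation).** *Suppose a method satisfies the five axioms at $\mathbf x$, and $A_m\ge0$. Then there is a random path of steps from $\mathbf 0$ to $\mathbf s=(s_1,\dots,s_m)$, whose law does not depend on $F$, such that (2) holds with*

$$B_j(F)=\mathbb E\big[\text{total increase of }F\text{ on the }j\text{-steps of the path}\big].$$

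*Proof.* Put $p_j=A_j/x_j$, $p_{m+1}=0$ and $B_j=s_j(p_j-p_{j+1})$. Then (2) holds. The $B_j$ are linear, nonnegative on games, and sum to $F(\mathbf s)$. In particular, they vanish on games with $F(\mathbf s)=0$. By symmetry(b) for $j<m$, and by dummy(b) for $j=m$, we have $B_j(F)=0$ whenever $F$ is unchanged by all $j$-steps.

Let $L=\{\mathbf t\in\mathcal C:\mathbf t\le\mathbf s\}$. Let $H$ equal $F$ on $L$ and the constant $F(\mathbf s)$ elsewhere. Then

$$F+F(\mathbf s)1_{L^c}=H+F1_{L^c}.$$

All four terms are games, and the two involving $1_{L^c}$ vanish at $\mathbf s$. So $B_j(F)=B_j(H)$ depends only on $F|_L$.

Conversely, a nondecreasing function on $L$ vanishing at $\mathbf 0$ extends to a game by composition with $\mathbf t\mapsto\min(\mathbf t,\mathbf s)$. Thus $B_j$ extends to a linear functional on $\mathbb R^L$ that vanishes on constants.

Suppose $g\in\mathbb R^L$ is nondecreasing along $j$-steps. For large $M$, the function $g+M\sum_{l\ne j}t_l$ is nondecreasing along all steps. Since $B_j$ vanishes on the added term, $B_j(g)\ge0$.

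Apply this to plus and minus the indicator of a line of $j$-steps in $L$, and to the indicators of its final segments. Summation by parts on each line gives

$$B_j(g)=\sum_{j\text{-steps }\mathbf t\to\mathbf t'\text{ in }L}\mu(\mathbf t,\mathbf t')\big(g(\mathbf t')-g(\mathbf t)\big),\qquad\mu\ge0.$$

The identity $\sum_jB_j(g)=g(\mathbf s)-g(\mathbf 0)$ says that $\mu$ is a unit flow from $\mathbf 0$ to $\mathbf s$. A unit flow in a finite acyclic graph is a convex combination of paths. $\square$

**Letting $x_1$ grow.** In the next three lemmas, the method satisfies the five axioms and DIM for all $m$ features. Then $A_m\ge0$, by comparison with $x_m=0$, so Lemma A.3 applies.

Fix $x_2,\dots,x_m$ and put $\sigma_j=s_j-x_1$. Subtract $x_1$ from every cumulative coordinate, and keep the letter $\mathbf t$ for the shifted coordinates. Writing $\mathbf 1=(1,\dots,1)$, the path now runs from $-x_1\mathbf 1$ to $\boldsymbol\sigma=(0,\sigma_2,\dots,\sigma_m)$. Let $\tau_j(c)$ be the time at which $t_j$ reaches $c$.

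Fix a Banach limit, that is, a positive, shift-invariant linear functional on bounded sequences that extends the ordinary limit. For an event concerning the shifted path, let $\mathbb P$ be the Banach limit of its probability as $x_1\to\infty$. We only use finite additivity of $\mathbb P$.

A *test set* is a set $U$ that contains $\boldsymbol\sigma$ and is built from half-spaces $\{t_j\ge c\}$ by finitely many unions and intersections. For large $x_1$, its indicator is a game. Put

$$\beta_j(U)=\mathbb P(\text{the path enters }U\text{ by a }j\text{-step}),\qquad\Lambda(U)=\sum_j\sigma_j\beta_j(U).$$

Let $b_j$ denote the entry probabilities before the limit is taken. They sum to one, so (2) gives

$$x_1(1-A_1)=\sum_j\sigma_jb_j+O(1/x_1),\qquad x_1A_i=x_i\sum_{j\ge i}b_j+O(1/x_1)\quad(i\ge2).$$

If the game is kept fixed and $x_1$ increases by one, its test set becomes $U-\mathbf 1$. Hence DIM and shift invariance imply

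$$\Lambda(U-\mathbf 1)\le\Lambda(U), \tag{5}$$

$$x_i\sum_{j\ge i}\beta_j(U)\ \text{ is nondecreasing in }x_i\qquad(i\ge2). \tag{6}$$

**Lemma A.4 (Stationarity).** *Let $j<l$ and $d=\sigma_l-\sigma_j$. For each integer $r$, the number*

$$K_{jl}(r)=\mathbb P\big(\tau_j(c)<\tau_l(c+r)\big)$$

*is the same for all integers $c$ with $c\le\sigma_j$ and $c+r\le\sigma_l$. Moreover, $K_{jl}(0)=0$ and $K_{jl}(d+1)=1$.*

*Proof.* Write $K_c$ for this probability, and consider the half-spaces $\{t_j\ge c\}$ and $\{t_l\ge c+r\}$. Their intersection has $\Lambda=\sigma_j+dK_c$, and their union has $\Lambda=\sigma_l-dK_c$. Applying (5) to both gives $K_{c-1}=K_c$.

Since $t_j\le t_l$ along the path, $K_{jl}(0)=0$.

Finally, $U=\{t_j\ge\sigma_j\}\cup\{t_l\ge\sigma_l+1\}$ is always entered by a $j$-step, so $\Lambda(U)=\sigma_j$. By (5), $\sigma_l-dK_{jl}(d+1)\le\sigma_j$. Thus $K_{jl}(d+1)=1$. $\square$

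**Lemma A.5 (Uniform gaps).** *Let $2\le j<l$ and $d=\sigma_l-\sigma_j$. As $x_2\to\infty$ with $x_3,\dots,x_m$ fixed,*

$$\frac{r-1}{d}-o(1)\le K_{jl}(r)\le\frac rd+o(1),\qquad0\le r\le d+1. \tag{7}$$

*Proof.* Let $h=\lfloor\sqrt{x_2}\rfloor$ and $\varepsilon=(h+1)/x_2$, with $x_2$ large.

*Step 1: the first coordinate rarely finishes late.* Consider

$$U=\{t_1\ge-1,\ t_j\ge\sigma_j-h-1\}.$$

This set can be entered only by a 1-step or a $j$-step, and $\beta_j(U)=K_{1j}(\sigma_j-h)$. Keep $U$ fixed and lower $x_2$ by $h+1$. At the lowered value, the last assertion of Lemma A.4 gives $\beta_j(U)=1$. So (6) gives $\beta_j(U)\ge1-\varepsilon$ at the original value. By stationarity,

$$\mathbb P\big(\tau_1(0)>\tau_j(\sigma_j-h)\big)\le\varepsilon. \tag{8}$$

*Step 2: an inequality on the face $t_1=0$.* Fix $1\le r\le d+1$ and $c\le\sigma_j-2$. Define

$$V=\{t_1\ge0,\ t_j\ge c+2\},\qquad W=V\cup\{t_1\ge1,\ t_j\ge c+1,\ t_l\ge c+r+1\}.$$

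The path stays in $\{t_1\le0\}$, so $\Lambda(W)=\Lambda(V)$. By Lemma A.4, $\Lambda(V)=\Lambda(V-\mathbf 1)$. Therefore (5) gives

$$\Lambda(W-\mathbf 1)-\Lambda(V-\mathbf 1)\le0. \tag{9}$$

Within $\{t_1\le0\}$, the set $W-\mathbf 1$ is the disjoint union of $V-\mathbf 1$ and

$$R_c=\{t_1=0,\ t_j=c,\ t_l\ge c+r\}.$$

So the left side of (9) is the expected sum of the changes of $1_{R_c}$ along the path, where a change on an $i$-step has weight $\sigma_i$.

A path that visits $R_c$ enters it once and leaves it by a $j$-step. It enters by a 1-step, a $j$-step or an $l$-step, and the weighted sum is then $-\sigma_j$, $0$ or $d$, respectively. Thus

$$d\,\mathbb P(\text{enter }R_c\text{ by an }l\text{-step})\le\sigma_j\,\mathbb P(\text{enter }R_c\text{ by a 1-step}). \tag{10}$$

*Step 3: summation.* Let $c$ range over the $h-1$ integers from $\sigma_j-h$ to $\sigma_j-2$. Put $k(r)=K_{jl}(r)-K_{jl}(r-1)$. By stationarity,

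$$k(r)=\mathbb P\big(\tau_j(c)<\tau_l(c+r)<\tau_j(c+1)\big).$$

On this event the path enters $R_c$ by an $l$-step, unless the event in (8) also occurs. So the probability on the left of (10) is at least $k(r)-\varepsilon$.

Entering $R_c$ by a 1-step implies $\tau_j(c)<\tau_1(0)<\tau_j(c+1)$. These events are disjoint for different $c$, and they are contained in the event in (8). Summing (10) gives

$$d(h-1)\big(k(r)-\varepsilon\big)\le\sigma_j\varepsilon.$$

Since $\varepsilon\to0$ and $\sigma_j\varepsilon/(h-1)\to1$, we get $k(r)\le1/d+o(1)$ for $1\le r\le d+1$. Summing upward from $K_{jl}(0)=0$ and downward from $K_{jl}(d+1)=1$ proves (7). $\square$

**Lemma A.6.** *For $m\ge3$ and each $r\ge1$, the quantity*

$$D=x_m\big(K_{m-1,m}(r)-K_{m-2,m}(r)\big)$$

*is nondecreasing in $x_m$.*

*Proof.* Take

$$U=\{t_{m-1}\ge-r,\ t_m\ge0\}\cup\{t_{m-2}\ge-r\}.$$

The path enters $U$ by an $m$-step exactly when $\tau_{m-1}(-r)<\tau_m(0)<\tau_{m-2}(-r)$. We always have $\tau_{m-1}(-r)<\tau_{m-2}(-r)$. Hence $\beta_m(U)=K_{m-1,m}(r)-K_{m-2,m}(r)$, and (6) applies. $\square$

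*Proof of Theorem 3.6.* Suppose DIM holds for features $i_1<\dots<i_n$, where $n=4$ in (a) and $n=3$ in (b). Any $n$-feature game $G$ extends to the $m$-feature game $G(t_{i_1},\dots,t_{i_n})$. Setting the other features to zero and using dummy(b), we see that the $n$-feature method has DIM for all its features. So we may assume $m=n$.

We may also assume that features are counts. Given a method for real features, apply it at integer explicands to the extension $\mathbf t\mapsto F(\lfloor t_1\rfloor,\dots,\lfloor t_m\rfloor)$ of a count game $F$. This extension is linear in $F$ and preserves monotonicity. It also preserves independence of any cumulative coordinate and commutes with deleting that coordinate. The resulting method therefore inherits every property used in Lemmas A.3–A.6, as well as merging invariance when that is assumed.

*(a)* Let $m=4$, $x_3=12$ and $r=13$, and let $x_2\to\infty$. When $x_4=12$, Lemmas A.4 and A.5 give $K_{34}(13)=1$ and $K_{24}(13)\le13/24+o(1)$. Hence

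$$D\ge12\left(1-\frac{13}{24}\right)-o(1)=\frac{11}{2}-o(1).$$

When $x_4=24$, they give $K_{34}(13)\le13/24+o(1)$ and $K_{24}(13)\ge12/36-o(1)$. Hence

$$D\le24\left(\frac{13}{24}-\frac13\right)+o(1)=5+o(1).$$

For large $x_2$, this contradicts Lemma A.6.

*(b)* Let $m=3$. For $j\in\{1,2\}$, the probability defining $K_{j3}(r)$ is $B_3$ of the indicator of $\{t_j\ge c,\ t_3\ge c+r\}$. In this game, features 1 and 2 are interchangeable if $j=2$, and features 2 and 3 are interchangeable if $j=1$.

Recall that $B_3=s_3A_3/x_3$. By merging invariance and symmetry(b), this probability equals the corresponding probability of the two-feature method. The merged explicand is $(x_1+x_2,x_3)$ if $j=2$, and $(x_1,x_2+x_3)$ if $j=1$.

By shift invariance of the Banach limit and Lemma A.4, there are therefore functions $K^{(d)}$, determined by the two-feature method, with

$$K_{23}=K^{(x_3)},\qquad K_{13}=K^{(x_2+x_3)}.$$

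In particular, $K_{23}$ does not depend on $x_2$. Letting $x_2\to\infty$ in (7) gives

$$\frac{r-1}d\le K^{(d)}(r)\le\frac rd\qquad\text{for all }d\ge1\text{ and }0\le r\le d+1.$$

Now take $x_2=12$ and $r=13$. The calculation in (a) gives $D\ge11/2$ at $x_3=12$ and $D\le5$ at $x_3=24$. This again contradicts Lemma A.6. $\square$

### A.3 PROOF OF UNIQUENESS

We use the original coordinates and the notation of Section 4. Let $\delta_{\mathbf y}$ denote evaluation at $\mathbf y$.

**Lemma A.7.** *Suppose a method at $\mathbf x$ uses $m$ evaluations and satisfies the four axioms of Theorem 4.1. Then there are a set $S\subset\mathbb D^m$ with $\mathbf 0\in S$ and $|S|\le m+1$, and signed measures $\nu_0=0,\nu_1,\dots,\nu_m$ on $S$, such that:*

1. *$A_i(\mathbf x,f)=x_i\nu_i(f)$ for every game $f$;*
2. *$\sum_ix_i\nu_i=\delta_{\mathbf x}-\delta_{\mathbf 0}$;*
3. *if $i$ covers $j$, then $\nu_i-\nu_j$ has total mass zero on every line parallel to $\mathbf e_i-\mathbf e_j$.*

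*Proof.* Let $\mathcal L$ be the space of Lipschitz functions vanishing at $\mathbf 0$. Choose a linear function $\ell$ with $\ell(\mathbf e_j)<\ell(\mathbf e_i)$ whenever $j\prec i$. For $g\in\mathcal L$, the function $\ell+\epsilon g$ is a game when $|\epsilon|$ is small. So the linear extension of $\mathbf A$ is defined on $\mathcal L$.

Fix a game $f$, and let $S_f$ be the set of nonzero points requested on the input $\ell+f$. Suppose $g\in\mathcal L+\mathbb Rf$ vanishes on $S_f$. For small $\epsilon$, the function $\ell+f+\epsilon g$ is a game and produces the same sequence of answers. Hence $\mathbf A(\mathbf x,g)=\mathbf 0$.

It follows that $A_i/x_i$ is represented on $\mathcal L+\mathbb Rf$ by a signed measure on $S_f$. A finitely supported measure with no mass at $\mathbf 0$ is determined by its values on $\mathcal L$. So this measure does not depend on $f$.

Add a mass at $\mathbf 0$ to make the total mass zero, and call the result $\nu_i$. Take $S=S_0\cup\{\mathbf 0\}$, where $S_0$ corresponds to $f=0$. This proves assertion 1, and completeness on $\mathcal L$ gives assertion 2.

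Now suppose $i$ covers $j$. Contracting this edge in the directed graph of covering pairs creates no directed cycle. Number the vertices of the contracted graph increasingly along its edges, giving the class of $0$ the number zero. This defines a linear game $\ell'$ that vanishes on $\mathbf e_i-\mathbf e_j$ and is strictly increasing along every other covering pair.

Let $g\in\mathcal L$ be constant along $\mathbf e_i-\mathbf e_j$. For small $\epsilon$, both $\ell'$ and $\ell'+\epsilon g$ are games that are constant in this direction. Symmetry(b), or dummy(b) if $j=0$, gives $(\nu_i-\nu_j)(g)=0$. Such functions, together with the constants, can take arbitrary values on finitely many parallel lines. This proves assertion 3. $\square$

*Proof of Theorem 4.1.* Suppose a method exists, and apply Lemma A.7. For each feature $i$, choose an element $\pi(i)$ that it covers. These choices form a tree rooted at $0$. Let $X_i$ be the sum of the $x_k$ over the subtree rooted at $i$, and put

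$$\mathbf v_i=\mathbf e_i-\mathbf e_{\pi(i)},\qquad\eta_i=\nu_i-\nu_{\pi(i)}.$$

The $\mathbf v_i$ form a basis of $\mathbb R^m$, all $X_i$ are positive, and

$$\mathbf x=\sum_iX_i\mathbf v_i,\qquad\sum_iX_i\eta_i=\delta_{\mathbf x}-\delta_{\mathbf 0}. \tag{11}$$

*The evaluation points form a path.* Join two points of $S$ when their difference is a multiple of some $\mathbf v_i$. Each connected component has mass zero under every $\eta_i$. By (11), $\mathbf 0$ and $\mathbf x$ lie in the same component.

A simple path between them has at most $m$ edges, and it must use all $m$ basis directions. So it uses each direction exactly once, with displacement $X_i\mathbf v_i$. Thus, for some listing $k_1,\dots,k_m$ of the features,

$$S=\{\mathbf y^0,\dots,\mathbf y^m\},\qquad\mathbf y^r=\sum_{q\le r}X_{k_q}\mathbf v_{k_q}.$$

The only two points of $S$ that differ by a multiple of $\mathbf v_{k_r}$ are $\mathbf y^{r-1}$ and $\mathbf y^r$. So $\eta_{k_r}$ is a multiple of $\delta_{\mathbf y^r}-\delta_{\mathbf y^{r-1}}$. These $m$ differences are linearly independent, and (11) forces

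$$\eta_{k_r}=\frac{\delta_{\mathbf y^r}-\delta_{\mathbf y^{r-1}}}{X_{k_r}}. \tag{12}$$

*The order is a forest.* Suppose $i$ also covers some $j\ne\pi(i)$. Then neither of $i,j$ is an ancestor of the other in the tree. Hence the expansion of $\mathbf e_i-\mathbf e_j$ in the basis $(\mathbf v_k)$ has coefficients of both signs.

A difference of two points of $S$ has coefficients of only one sign. So each line parallel to $\mathbf e_i-\mathbf e_j$ meets $S$ at most once, and Lemma A.7 gives $\nu_i-\nu_j=0$. But $\nu_i-\nu_j$ is a nontrivial combination of the independent measures (12). This contradiction proves (a).

*The method has the form (4).* Coordinate $i$ of $\mathbf y^r$ equals $X_i$ if $i$ is among $k_1,\dots,k_r$ and $0$ otherwise, minus the sum of $X_k$ over the children $k$ of $i$ among $k_1,\dots,k_r$. So all $\mathbf y^r$ lie in $\mathbb D^m$ exactly when each feature precedes its children. This says that the listing is a linear extension. Since $\nu_i=\sum_{0\prec k\preceq i}\eta_k$, equation (12) gives (4).

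*Converse.* For a forest and a linear extension, (4) is linear and uses $m$ evaluations. Completeness follows by telescoping. Each difference $f(\mathbf y^r)-f(\mathbf y^{r-1})$ is nonnegative, which gives AIM. For $0\prec j\prec i$,

$$\frac{A_i}{x_i}-\frac{A_j}{x_j}=\sum_{r:\ j\prec k_r\preceq i}\frac{f(\mathbf y^r)-f(\mathbf y^{r-1})}{X_{k_r}}\ge0,$$

which gives ASPM. If $i$ and $j$ are interchangeable, all monotonicity inequalities along the chain between them are equalities, so this sum vanishes. The same argument along the chain from $0$ to $i$ gives dummy(b).

Different linear extensions give different measures (12), and hence different methods. This proves (b).

A finite order has exactly one linear extension if and only if it is a chain. For the chain $m\prec\dots\prec1$ we have $X_j=s_j$, and (4) is MShap. $\square$
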